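# Mixed Membership Estimation in Network Autoregression with Signed Gaussian Spillovers: The √N Threshold

Claude

*Autonomous unpublished manuscript*

**Summary** We study a mixed membership network autoregression with $N$ units and $T$ periods in which the latent network sets the variances of independent Gaussian spillover coefficients. The coefficients take both signs and may have mean zero. We show that the entrywise squares of the autocovariance matrices satisfy an approximate Yule–Walker equation whose coefficient is the latent network. Under standard Mixed-SCORE conditions, with well-conditioned Gaussian innovations and degrees growing faster than $\log^3N$, this yields consistent membership estimates as soon as $T/\sqrt N\to\infty$. The panel length enters the squared error through $N/T^2$, apart from a term $\log N/T$. For dense two-group networks with mean-zero coefficients and spherical innovations, we prove that $N/T^2$ cannot be improved. When these two groups are also pure and of equal size, we find the exact constant in the recovery threshold, and a spectral estimator that attains it when the group contrast is known.

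**JEL Classification:** C14, C32, C38.

**Keywords:** *Network Autoregression, Mixed Membership, Signed Spillovers, Short Panel, Minimax Rate, Phase Transition.*

## 1. INTRODUCTION

How long must a panel be before its cross-sectional dynamics reveal the groups to which its units belong? For autoregressions driven by an unobserved network, the available spectral methods ask for more periods than units. Guðmundsson and Brownlees (2021) and Martin et al. (2026) recover pure memberships when $N/T$ is small. Wang and Xu (n.d.), henceforth WX, introduce mixed memberships and a random coefficient matrix. They assume $N\log N/T\to0$ and obtain the squared error $N/T+\log N/d$, where $d$ is the order of the degrees. In a dense model of binary time series, Chevallier and Ost (2024) show that a length of order $N$ is necessary.

These results locate the groups in the *mean* of the coefficient matrix and treat the dispersion of individual coefficients as noise. That is restrictive when the sign of a spillover varies from pair to pair. Two banks with the same business lines may be partners in one market and competitors in another. Shared membership then predicts the strength of their interaction and says little about its direction. The mean matrix may even vanish.

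This paper keeps the latent network of WX and lets it determine the variances of signed coefficients. The natural panel length then falls from $N$ to $\sqrt N$. The reason is that the entrywise products $Y_s\circ Y_t$, indexed by pairs of dates, behave like a second network autoregression. Its coefficient matrix is the latent network, and it has of order $T^2$ observations.

We make three contributions. The first is identification and estimation. We prove a Yule–Walker equation for squared autocovariances. It requires neither low rank nor sparsity, and it allows unknown intercepts and an unknown, well-conditioned innovation covariance. If $T/\sqrt N\to\infty$ and $d/\log^3N\to\infty$, then under the membership conditions of WX it leads to the squared error
$$\frac{N}{T^2}+\frac{\log N}{\min(T,d)}.$$

The second is optimality. In a dense two-group model with mean-zero coefficients and spherical innovations, no estimator improves on the order $\min(1,N/T^2+1/N)$.

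The third is an exact threshold. Suppose that the two groups in that model are pure and of equal size, and let $\lambda\in(0,1)$ be the second eigenvalue of the variance matrix. Recovery better than chance becomes possible at
$$T_c=\left\{\frac{2N(1-\lambda^2)^3}{\lambda^2(1+\lambda^2)(2-\lambda^2)}\right\}^{1/2}.\tag{1.1}$$
If $T/T_c$ has a limit below one, every estimator fails. If it has a finite limit above one, the leading eigenvector of an explicit matrix, which uses $\lambda$, succeeds.

These gains come from the dispersion of the coefficients. We do not claim them for the positive-weight model of WX.

Our analysis draws on several literatures.

- The membership step is Mixed-SCORE (Jin et al., 2024). The hypotheses in our minimax bound follow the pattern of Jin and Ke (2017).
- Gaussian couplings with group-dependent variances appear in Aljadeff et al. (2015). Integrating such couplings out of the path law goes back to Ben Arous and Guionnet (1995). Those papers study dynamics rather than recovery of groups.
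- In regression with independent observations, signal strength can be estimated from about the square root of the dimension (Dicker, 2014; Kong and Valiant, 2018). Here the target has of order $N$ parameters, and the regressors are generated by the random coefficients themselves.
- Our spectral transition is of the type found by Baik et al. (2005). The outlier equation and weights parallel Lu and Li (2020) and Mondelli and Montanari (2019). Cranston et al. (2026) study spikes of quadratic kernel matrices.
- The proofs adapt the conditioned second moment method of Perry et al. (2018) and the barrier method of Batson et al. (2012) and Chafaï and Tikhomirov (2018).

Section 2 presents the model, the estimator and its rate. Section 3 gives the lower bound and the threshold. Section 4 concludes, and the Appendix contains the proofs.

**Notation.** We write $\|M\|$, $\|M\|_F$, $\|M\|_{\max}$ and $\|M\|_{2,\infty}$ for the spectral norm, the Frobenius norm, the largest absolute entry and the largest Euclidean row norm. The entrywise product is $\circ$, with $M^{\circ2}=M\circ M$, and $M^S=(M+M')/2$. For a function of frequency, $\int h=(2\pi)^{-1}\int_{-\pi}^{\pi}h(\omega)\,d\omega$. Positive constants $c,C$ do not depend on $N,T$ and may change between occurrences. "With high probability" means with probability tending to one. The loss is $\mathcal L(\hat\Pi,\Pi)=\min_PN^{-1}\|\hat\Pi-\Pi P\|_F^2$, where $P$ ranges over permutation matrices.

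## 2. MODEL, IDENTIFICATION, AND ESTIMATION

### 2.1. The signed network autoregressive model

The network layer is that of WX. Fix $K\ge2$. Unit $i$ has a probability vector $\pi_i\in\mathbb R^K$ and an activity level $\theta_i>0$. These form the rows of $\Pi$ and the diagonal of $\Theta$. Given a $K\times K$ matrix $B$, the weights $A_{ij}$ are independent. Each is nonzero with probability $\theta_i\theta_j\pi_i'B\pi_j\le1$, and is then uniform on a fixed interval $(\underline u,\bar u)$ with $\underline u>0$.

Let $D$ be diagonal with $D_{ii}=\sum_j(A_{ij}+A_{ji})$, set $D_{ii}^{-1/2}=0$ for isolated units, and let $\bar D=\mathbb ED$. For fixed $\rho\in(0,1)$, we consider
$$W=\rho D^{-1/2}AD^{-1/2}\qquad\text{or}\qquad W=\bar W:=\rho\bar D^{-1/2}\,\mathbb E(A)\,\bar D^{-1/2}.\tag{2.1}$$
We call these the *random-link design* and the *dense design*.

**DEFINITION 2.1. (SIGNED NETWORK AUTOREGRESSION)** *Given a nonnegative matrix $W$ and $\alpha\in[-1,1]$, the coefficients are independent with $\Phi_{ij}\sim\mathcal N(\alpha W_{ij},W_{ij})$. We observe $Y_1,\dots,Y_T$ from*
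$$Y_t=\mu+\Phi Y_{t-1}+\varepsilon_t,$$
*where the $\varepsilon_t$ are i.i.d. $\mathcal N(0,\Sigma)$ and independent of $(W,\Phi)$. The process is stationary given $\Phi$ if the spectral radius of $\Phi$ is below one. Otherwise it starts from $Y_0=0$.*

With $\alpha=1$ and random links, $\mathbb E(\Phi\mid W)$ is the coefficient matrix of WX. With $\alpha=0$, the mean contains no information. The following conditions apply to a general deterministic $W$.

**ASSUMPTION 2.1.** *There are constants $C_0\ge1$ and $\rho\in(0,1)$, and a sequence $d$ with $d/\log^3N\to\infty$, such that:*

1. *$W_{ij}\le C_0/d$ for all $i,j$.*
2. *All row and column sums of $W^k$ are at most $C_0\rho^k$, for every $k\ge1$.*
3. *The eigenvalues of $\Sigma$ lie in $[1/C_0,C_0]$.*

The norm of $\Phi$ can exceed one, but the process is stable.

**LEMMA 2.1.** *Under Assumption 2.1, there are $C$ and $r<1$ such that, with high probability, $\|\Phi^k\|\le Cr^k$ for all $k\ge0$.*

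### 2.2. Identification

On this event let $\Gamma_h=\operatorname{Cov}(Y_t,Y_{t-h}\mid\Phi)=\Phi^h\Gamma_0$. The usual Yule–Walker equation is $\Gamma_1=\Phi\Gamma_0$. The next result is its counterpart for $W$.

**THEOREM 2.1.** *Under Assumption 2.1,*
$$\|\Gamma_1^{\circ2}-W\Gamma_0^{\circ2}\|=O_p\big(\sqrt{\log N/d}\big).$$

The matrix $\Gamma_0^{\circ2}$ is a principal submatrix of $\Gamma_0\otimes\Gamma_0$, so $\Gamma_0^{\circ2}\succeq C_0^{-2}I$. Hence $\Gamma_1^{\circ2}(\Gamma_0^{\circ2})^{-1}$ determines $W$ asymptotically, whatever the values of $\alpha$, $\mu$ and $\Sigma$.

For intuition, set $\mu=0$ and take distant dates $s,t$. The product $Y_{is}Y_{it}$ contains the term $\sum_j\Phi_{ij}^2Y_{j,s-1}Y_{j,t-1}$. The cross terms involving $\Phi_{ij}\Phi_{ik}$ are not small in total. The theorem says that they are nearly uncorrelated with $Y_{s-1}\circ Y_{t-1}$, even though that vector depends on $\Phi$.

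### 2.3. Estimation

Let $m=\lfloor T/3\rfloor$. Block 1 consists of $t=2,\dots,m+1$, and block 2 of $t=T-m+1,\dots,T$. For block $a$, collect the vectors $Y_t$ in $X_1^{(a)}$ and the vectors $Y_{t-1}$ in $X_0^{(a)}$, and demean each row of these $N\times m$ matrices. For $h=0,1$, put
$$\hat\Gamma_h^{(a)}=X_h^{(a)}X_0^{(a)\prime}/m,\qquad\hat M_h=\hat\Gamma_h^{(1)}\circ\hat\Gamma_h^{(2)},\qquad\hat W=\hat M_1\hat M_0^{-1}.\tag{2.2}$$
After demeaning, $\hat W$ is the least squares coefficient of $Y_s\circ Y_t$ on $Y_{s-1}\circ Y_{t-1}$ over the $m^2$ pairs with one date in each block.

**Algorithm 1** Squared-panel Mixed-SCORE

*Input:* the panel, $K$, a truncation constant $s_0$, and a lower bound $c_0$ on the share of pure units in each group.

1. Compute the $K$ largest eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_K$ of $\hat W^S$ and their eigenvector matrix $\hat X$.
2. Let $\hat R_{ik}$ be $\hat X_{i,k+1}/\hat X_{i1}$ truncated to $[-s_0,s_0]$, for $k<K$.
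3. Choose rows $\hat v_1,\dots,\hat v_K$ of $\hat R$ to minimize the larger of two quantities. One is the root mean squared distance of all rows to the convex hull of the $\hat v_k$. The other is the largest distance from a $\hat v_k$ to its $\lceil c_0N/2\rceil$-th nearest row.
4. Project row $i$ onto that hull, and let $\hat p_{ik}$ be the barycentric coordinates of the projection.
5. Let $\hat\pi_i$ be the probability vector with $\hat\pi_{ik}\propto\hat p_{ik}\{\hat\lambda_1+\sum_{l<K}\hat\lambda_{l+1}\hat v_{kl}^2\}^{1/2}$.

*Output:* $\hat\Pi$, or an arbitrary membership matrix if some step is undefined.

For fixed $K$, the running time is polynomial.

### 2.4. Large-sample theory

**LEMMA 2.2.** *Fix $\Phi$ with $\|\Phi^k\|\le Cr^k$ for all $k$, where $r<1$, and let $\Sigma$ satisfy Assumption 2.1. If $T\ge\sqrt N$, then, uniformly over such $\Phi$ and for $h=0,1$,*
$$\|\hat M_h-\Gamma_h^{\circ2}\|=O_p\big(\sqrt N/T+\sqrt{\log N/T}\big).$$

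**THEOREM 2.2.** *Under Assumption 2.1, if $T/\sqrt N\to\infty$, then*
$$\|\hat W-W\|^2=O_p\left(\frac N{T^2}+\frac{\log N}{\min(T,d)}\right).$$

To pass from $W$ to $\Pi$, we use the membership conditions of WX. Step 3 makes their assumption of an efficient vertex-hunting routine unnecessary.

**ASSUMPTION 2.2.** *For constants $C_0\ge1$ and $c_0>0$:*

1. *$B$ has positive entries and unit diagonal, and the eigenvalues of $B^S$ lie in $[1/C_0,C_0]$.*
2. *$\max_i\theta_i\le C_0\min(1,\min_i\theta_i)$, and each group has at least $c_0N$ pure units.*
3. *The largest eigenvalue of $B^S\Pi'\Theta\bar D^{-1}\Theta\Pi$ is at least $1+c_0$ times the second. Its right eigenvector has positive entries whose ratios are at most $C_0$.*

**THEOREM 2.3.** *Let Assumption 2.2 and part 3 of Assumption 2.1 hold. Put $d=\|\Theta\|_F^2$ in the random-link design and $d=N$ in the dense design. If $d/\log^3N\to\infty$, $T/\sqrt N\to\infty$, and $s_0$ is a sufficiently large constant, then*
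$$\mathcal L(\hat\Pi,\Pi)=O_p\left(\frac N{T^2}+\frac{\log N}{\min(T,d)}\right),$$
*uniformly over parameters that satisfy the assumptions with the same constants.*

## 3. OPTIMALITY AND THE RECOVERY THRESHOLD

### 3.1. The minimax rate

Take the dense design with $K=2$, $\Theta=I$ and $B_{12}=B_{21}=b\in(0,1)$. Write $z_i=\pi_{i1}-\pi_{i2}$ and suppose $\sum_iz_i=0$. Then $W$ has the form
$$W=(g\mathbf 1\mathbf 1'+\lambda zz')/N,\qquad0<\lambda<g<1,\tag{3.1}$$
with $g=\rho/2$ and $\lambda=g(1-b)/(1+b)$. The results below allow any fixed $g,\lambda$ in (3.1). Throughout this section, $\alpha=0$, $\mu=0$, and $\Sigma$ is a multiple of the identity, normalized to $(1-g)I$.

**THEOREM 3.1.** *Let $N$ be divisible by four. Let $\mathcal Z$ contain the vectors $z\in[-1,1]^N$ that sum to zero and have at least $N/4$ entries equal to each of $1$ and $-1$. There is $c=c(g,\lambda)>0$ such that, for every sequence $T=T_N$,*
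$$\inf_{\hat\Pi}\sup_{z\in\mathcal Z}\mathbb P_z\left\{\mathcal L(\hat\Pi,\Pi)\ge c\min\left(1,\frac N{T^2}+\frac1N\right)\right\}\to1.$$

In the dense design, this class satisfies Assumption 2.2 with fixed constants. Uniformly consistent estimation over it is therefore possible if and only if $T/\sqrt N\to\infty$. In that regime, Algorithm 1 is rate optimal for $T\le N/\log N$, and within a factor $\log N$ for longer panels.

The coefficients themselves are much harder to learn. Suppose that the initial value is independent of $\Phi$. Given $z$ and the data, each row of $\Phi$ is Gaussian, and its covariance is the prior covariance reduced by a matrix of rank at most $T$. Every estimator thus has $\mathbb E\|\hat\Phi-\Phi\|_F^2\ge gN-2T$, whereas $\hat\Phi=0$ has risk $gN$.

### 3.2. The exact threshold

Define $f(\omega)=|1-\lambda e^{i\omega}|^{-2}$, $w=1-1/f$, and
$$\kappa=\int(f-1)^2=\frac{\lambda^4}{(1-\lambda^2)^2}+\frac{2\lambda^2}{(1-\lambda^2)^3}=\frac{\lambda^2(1+\lambda^2)(2-\lambda^2)}{(1-\lambda^2)^3}.\tag{3.2}$$
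Sample splitting would lose a constant, so we now use all pairs of dates. With $S_h=\sum_{t=2}^TY_{t-1+h}Y_{t-1}'$ and $P_1=I-\mathbf 1\mathbf 1'/N$, let
$$\hat Q=\frac{\lambda}{2N}P_1\{S_1^{\circ2}+(S_1^{\circ2})'-\lambda S_0^{\circ2}\}P_1.$$

**THEOREM 3.2.** *In model (3.1), let $N$ be even and let $z$ be uniform on the vectors in $\{-1,1\}^N$ that sum to zero. Suppose $T^2/(2N)\to\gamma\in(0,\infty)$.*

1. *If $\gamma\kappa<1$, every unit vector $\hat x$ computed from the panel, with $g$ and $\lambda$ known, satisfies $\mathbb E(\hat x'z)^2/N\to0$.*
2. *If $\gamma\kappa>1$, let $\tau_*>1$ be the unique solution of $\gamma\int w^2f/(\tau_*-w)=1$. A unit eigenvector $\hat x$ for the largest eigenvalue of $\hat Q$ satisfies*
$$\frac{(\hat x'z)^2}{N}\xrightarrow{p}\frac{1-\gamma\int w^2/(\tau_*-w)^2}{\gamma\tau_*\int w^2f/(\tau_*-w)^2}>0.\tag{3.3}$$

The boundary $\gamma\kappa=1$ is (1.1). It does not depend on the overall coupling strength $g$. For example, $\lambda=0.4$ gives $T_c\approx1.86\sqrt N$.

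## 4. CONCLUSION

When memberships govern the variances of Gaussian spillovers, the effective sample size is the number of pairs of dates. Memberships can then be estimated in panels far too short to estimate a dense coefficient matrix. Our upper bound covers any fixed number of groups and random links. The lower bounds concern dense two-group networks, and the exact constant concerns pure groups of equal size. We have not established optimality for sparse networks, or any of the results for non-Gaussian coefficients.

## REFERENCES

- Aljadeff, J., M. Stern, and T. Sharpee (2015). Transition to chaos in random networks with cell-type-specific connectivity. *Physical Review Letters* 114, 088101.
- Baik, J., G. Ben Arous, and S. Péché (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability* 33, 1643–1697.
- Bandeira, A. S., M. T. Boedihardjo, and R. van Handel (2023). Matrix concentration inequalities and free probability. *Inventiones Mathematicae* 234, 419–487.
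- Batson, J., D. A. Spielman, and N. Srivastava (2012). Twice-Ramanujan sparsifiers. *SIAM Journal on Computing* 41, 1704–1721.
- Ben Arous, G. and A. Guionnet (1995). Large deviations for Langevin spin glass dynamics. *Probability Theory and Related Fields* 102, 455–509.
- Bhatia, R. (2000). Pinching, trimming, truncating, and averaging of matrices. *American Mathematical Monthly* 107, 602–608.
- Chafaï, D. and K. Tikhomirov (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probability Theory and Related Fields* 170, 847–889.
- Chevallier, J. and G. Ost (2024). Community detection for binary graphical models in high dimension. arXiv:2411.15627.
- Cranston, C., Z. Wang, T. Kemp, and M. W. Mahoney (2026). Eigen-spike emergence and quadratic equivalents for conjugate kernels on nonlinearly separable data. arXiv:2605.29669.
- Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika* 101, 269–284.
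- Guðmundsson, G. S. and C. Brownlees (2021). Detecting groups in large vector autoregressions. *Journal of Econometrics* 225, 2–26.
- Horn, R. A. and C. R. Johnson (1991). *Topics in Matrix Analysis*. Cambridge University Press.
- Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- Jin, J. and Z. T. Ke (2017). A sharp lower bound for mixed-membership estimation. arXiv:1709.05603.
- Jin, J., Z. T. Ke, and S. Luo (2024). Mixed membership estimation for social networks. *Journal of Econometrics* 239, 105369.
- Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems* 31.
- Lu, Y. M. and G. Li (2020). Phase transitions of spectral initialization for high-dimensional non-convex estimation. *Information and Inference* 9, 507–541.
- Martin, B., J. Agterberg, M. Cucuringu, A. Luati, and F. Sanna Passino (2026). Spectral clustering of network time series via the sample covariance matrix. arXiv:2608.02922.
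- Mondelli, M. and A. Montanari (2019). Fundamental limits of weak recovery with applications to phase retrieval. *Foundations of Computational Mathematics* 19, 703–773.
- Perry, A., A. S. Wein, A. S. Bandeira, and A. Moitra (2018). Optimality and sub-optimality of PCA I: Spiked random matrix models. *Annals of Statistics* 46, 2416–2451.
- Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 167–241. Springer.
- Wang, E. and S. Xu (n.d.). Mixed membership estimation in Bayesian network autoregression. Manuscript, University of Mannheim.

## APPENDIX A: PROOFS OF RESULTS

We use four known facts.

**(F1)** One has $\|M\circ H\|\le\|M\|_{2,\infty}\|H\|$. If $M\succeq0$, then $\|M\circ H\|\le\max_iM_{ii}\|H\|$, and $H\mapsto M\circ H$ preserves the semidefinite order (Horn and Johnson, 1991, Chapter 5).

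**(F2)** Let $G$ be a centered Gaussian vector and $\tilde G$ an independent copy. For a locally Lipschitz matrix function $F$ with $F(G)$ integrable, $\mathbb E\|F(G)-\mathbb EF(G)\|\le\frac\pi2\mathbb E\|dF(G)[\tilde G]\|$ (Pisier, 1986).

**(F3)** Let $X=A_0+\sum_kg_kA_k$ have dimension $O(N)$, with independent standard Gaussian $g_k$. Put $\sigma^2=\max(\|\sum_{k\ge1}A_kA_k^*\|,\|\sum_{k\ge1}A_k^*A_k\|)$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. If $A_0=0$, then
$$\mathbb E\|X\|\le C\min\{\sigma\sqrt{\log N},\ \sigma+v\log^{3/2}N\}.$$
If $X$ is self-adjoint, then with probability at least $1-e^{-t^2}$ its spectrum lies within $C\{\sqrt{v\sigma}\log^{3/4}N+vt\}$ of the spectrum of $X_{\rm free}=A_0\otimes1+\sum_kA_k\otimes s_k$, where the $s_k$ are free semicircular variables (Bandeira et al., 2023, (1.2), (1.11), Theorem 2.1 and Remark 2.6).

**(F4)** Taking a triangular part of a $T\times T$ matrix increases its norm by at most a factor $C\log T$ (Bhatia, 2000). For Gaussian polynomials of bounded degree, each $L^p$ norm with $p<\infty$ is at most $C_p$ times the $L^2$ norm (Janson, 1997, Chapter 5).

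For $X=M\circ(P\tilde GQ')$, with $\tilde G$ a standard Gaussian matrix, direct calculation gives
$$\mathbb EXX'=(PP')\circ\{M(I\circ QQ')M'\},\qquad\mathbb EX'X=(QQ')\circ\{M'(I\circ PP')M\}.\tag{A.1}$$
By (F1) and the identity $\operatorname{Var}\langle H,X\rangle=\|P'(H\circ M)Q\|_F^2$,
$$\sigma\le\|M\|\,\|P\|\,\|Q\|_{2,\infty},\qquad v\le\|M\|_{\max}\|P\|\,\|Q\|.\tag{A.2}$$

### A.1. Proofs for Section 2

**PROOF OF LEMMA 2.1.** Fix $r\in(\sqrt\rho,1)$, and let $\zeta$ range over a fixed annulus $r\le|\zeta|\le C$. Since $\|W^k\|\le C_0\rho^k$, the matrix $F=(\zeta I-\alpha W)^{-1}$ is bounded. The rows and columns of $W$ have Euclidean norm $O(d^{-1/2})$. The same therefore holds for $F-I/\zeta=\alpha FW/\zeta=\alpha WF/\zeta$.

Realize the semicircular variables on Fock space as $s_{ij}=l_{ij}+l_{ij}^*$, where $l_e^*l_{e'}=1\{e=e'\}$. Then $\Phi_{\rm free}=\alpha W+U+V$, with
$$U=\sum_{i,j}W_{ij}^{1/2}e_ie_j'\otimes l_{ij},\qquad V=\sum_{i,j}W_{ij}^{1/2}e_ie_j'\otimes l_{ij}^*.$$
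Both operators are bounded, and $VFU=W\circ F'$. Hence
$$(I-VF)F^{-1}(I-FU)=\zeta I-\Phi_{\rm free}+W\circ F',\qquad\|W\circ F'\|=O(d^{-1/2}).\tag{A.3}$$

For a vector $u$, we have $(FU)^*\operatorname{diag}(u)FU=\operatorname{diag}(\mathcal Ku)$, where $(\mathcal Ku)_j=\sum_{i,k}W_{ij}|F_{ki}|^2u_k$. As an operator on $\ell^\infty$, $\mathcal K=|\zeta|^{-2}W'+O(d^{-1/2})$. Thus $\|(FU)^k\|^2\le C_0(\rho/r^2)^k+o(1)\le1/4$ for a large fixed $k$, and $I-FU$ has a bounded inverse. The same calculation with $VF\operatorname{diag}(u)(VF)^*$ handles $I-VF$. By (A.3), $\zeta I-\Phi_{\rm free}$ has a uniformly bounded inverse.

Apply (F3) to self-adjoint dilations, with $\sigma=O(1)$, $v=O(d^{-1/2})$ and $t=\log N$. With high probability, $\|\Phi\|$ is bounded, and so is $\|(\zeta I-\Phi)^{-1}\|$ on any fixed finite net of the annulus, by a constant independent of the net. Choose the outer radius above the bound on $\|\Phi\|$, and choose the net fine enough. The resolvent is then bounded on all of $|\zeta|\ge r$. Cauchy's formula on $|\zeta|=r$ finishes the proof. ∎

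**PROOF OF THEOREM 2.1.** Put $\delta=\sqrt{\log N/d}$. With $C,r$ from Lemma 2.1, choose $k_0$ such that $Cr^{k_0}\le1/4$. Let $h$ be Lipschitz with values in $[0,1]$, equal to one on $[0,1/4]$ and zero on $[1/2,\infty)$. Set $\chi=h(\|\Phi\|/4C)\,h(\|\Phi^{k_0}\|)$. Then $\chi=1$ with high probability and $\|\nabla\chi\|_F\le C$. After enlarging $C$ and $r<1$, we have $\|\Phi^a\|+\|\Gamma_a\|\le Cr^a$ on the support of $\chi$.

Differentiating $\Gamma_0=\Sigma+\Phi\Gamma_0\Phi'$ in a direction $H$ gives
$$d\Phi^a[H]=\sum_{b<a}\Phi^bH\Phi^{a-1-b},\qquad d\Gamma_a[H]=d\Phi^a[H]\,\Gamma_0+\sum_{b\ge0}\big(\Phi^{a+b}H\Gamma_{b+1}'+\Gamma_{a+b+1}H'\Phi'^{\,b}\big).\tag{A.4}$$
Each derivative is a sum of terms $PHQ$ or $PH'Q$ with $\sum\|P\|\|Q\|\le C$, uniformly in $a$.

*Step 1: concentration.* In (F2), the direction $H$ has independent entries with variances at most $C_0/d$. The matrices defining $\sigma$ are increasing in these variances. So (A.2) and (F3) give $\mathbb E_H\|M\circ(PHQ)\|\le C\delta\|M\|\|P\|\|Q\|$, and likewise with $H'$. Also $\mathbb E_H|\langle\nabla\chi,H\rangle|\le Cd^{-1/2}$. Consequently, each of
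$$\chi\Gamma_a^{\circ2},\qquad\chi\,I\circ\Phi^a,\qquad\chi\,I\circ\Gamma_a$$
is within $C\delta$ of its mean in expected norm, uniformly in $a$.

*Step 2: diagonals.* We claim that
$$\sup_{a\ge1}\mathbb E\,\chi\,(\|I\circ\Phi^a\|+\|I\circ\Gamma_a\|)\le C\delta.\tag{A.5}$$
For $M=\Phi^a$ or $\Gamma_a$ with $a\ge0$, Gaussian integration by parts gives
$$\mathbb E\chi(\Phi M)_{ii}=\sum_kW_{ik}\,\mathbb E\{(\alpha\chi+\partial_{ik}\chi)M_{ki}+\chi\,\partial_{ik}M_{ki}\}.$$
The first part is $O(d^{-1/2})$ by Cauchy–Schwarz. A term $PHQ$ in (A.4) contributes $\sum_kW_{ik}P_{ki}Q_{ki}$, which is at most $C_0\|P\|\|Q\|/d$ in absolute value. Together with Step 1, this proves (A.5) for the powers of $\Phi$.

For $M=\Gamma_a$, the remaining terms are $\sum_{b\ge0}\sum_kW_{ik}\,\mathbb E\chi(\Gamma_{a+b+1})_{kk}(\Phi^b)_{ii}$. Those with $b\ge1$ total $O(\delta)$, by the bound just proved. The term $b=0$ is $(Wu)_i$, where $u_i=\mathbb E\chi(\Gamma_{a+1})_{ii}$. Thus $\|(I-W)u\|_\infty\le C\delta$. Assumption 2.1 gives $\|u\|_\infty\le C\delta$, and (A.5) follows.

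*Step 3: the mean.* Write $(\Gamma_1)_{ij}^2=\sum_k\Phi_{ik}(\Gamma_0)_{kj}(\Gamma_1)_{ij}$ and integrate by parts in $\Phi_{ik}$. Differentiating the explicit $\Phi$ in $\Gamma_1=\Phi\Gamma_0$ produces $W\Gamma_0^{\circ2}$. By (A.4), the other terms give
$$\begin{aligned}\mathbb E\chi(\Gamma_1^{\circ2}-W\Gamma_0^{\circ2})={}&\mathbb E\big[\{(\alpha\chi W+W\circ\nabla\chi)\Gamma_0\}\circ\Gamma_1\big]\\&+\sum_{b\ge0}\mathbb E\chi\big[\{(W\circ\Phi'^{\,b})\Gamma_{b+1}'\}\circ\Gamma_1+\{(W\circ\Gamma_{b+2})\Gamma_0\}\circ\Phi'^{\,b}\big]\\&+\sum_{b\ge0}\mathbb E\chi\big[\operatorname{diag}\{W(I\circ\Gamma_{b+1})\mathbf 1\}(\Phi'^{\,b}\circ\Gamma_1)+(I\circ\Phi^{b+1})W(\Gamma_0\circ\Gamma_{b+1}')\big].\end{aligned}$$
The first two lines have norm $O(d^{-1/2})$, by (F1) and $\|W\|_{2,\infty}\le Cd^{-1/2}$. The third has norm $O(\delta)$ by (A.5). Each series converges because its $b$th term carries a factor $r^b$. Step 1 completes the proof. ∎

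**PROOF OF LEMMA 2.2.** We may take $\mu=0$. Given $Y_s$, the vector $Y_{s+k}$ is $\mathcal N(\Phi^kY_s,\Gamma_0-\Phi^k\Gamma_0\Phi'^{\,k})$. Its expected Kullback–Leibler divergence from $\mathcal N(0,\Gamma_0)$ is $O(Nr^{2k})$. By the Markov property and Pinsker's inequality, we may therefore treat the two blocks as independent, at a cost $o(1)$ in total variation.

Each data matrix has the form
$$U=\sum_{k\ge0}\Phi^k\Sigma^{1/2}G_kJ,\tag{A.6}$$
where $J$ demeans rows and each $G_k$ is a standard Gaussian $N\times m$ matrix. Let $U,V$ be data matrices from one block, and put $M=UV'/m$. The process has a bounded spectral density. Gaussian norm bounds, Bernstein's inequality for Gaussian quadratic forms and a union bound give, in every fixed $L^p$,
$$\|U\|=O(\sqrt{N+T}),\qquad\|U\|_{2,\infty}=O(\sqrt T),\qquad\|M-\mathbb EM\|_{\max}=O(\sqrt{\log N/T}).$$
Summability of $\|\Gamma_h\|$ also gives $\|\mathbb EM\|\le C$ and $\|\mathbb E\hat\Gamma_h^{(a)}-\Gamma_h\|\le C/T$.

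Let $\Delta<\infty$ be the maximum of $\mathbb E\|M^{(1)}\circ M^{(2)}-\mathbb EM^{(1)}\circ\mathbb EM^{(2)}\|$ over the sixteen choices of one such $M$ from each block. By (F2) and (A.6), $\Delta$ is at most a constant times the supremum of
$$\mathbb E\|\mathcal G(M)\|,\qquad\mathcal G(M)=M\circ(P\tilde GX')/m.$$
Here $P$ is deterministic with $\|P\|\le1$, $M=UV'/m$ comes from one block, $X$ is a data matrix from the other, and $\tilde G$ is an independent standard Gaussian matrix.

Condition on the data and put $\eta=\sqrt{N+T}/T\le2$. By (A.2), $\sigma\{\mathcal G(\mathbb EM)\}\le C\|X\|_{2,\infty}/m$, so $\mathbb E\|\mathcal G(\mathbb EM)\|\le C\sqrt{\log N/T}$. Next, (A.1), (F1) and $M'M\preceq\|U\|^2VV'/m^2$ give
$$\sigma\{\mathcal G(M)\}\le\frac{\|X\|_{2,\infty}\|U\|_{2,\infty}\|V\|}{m^2}+\frac{\|U\|}m\left\|\frac{XX'}m\circ\frac{VV'}m\right\|^{1/2}.$$
The last product is one of the sixteen defining $\Delta$. By Cauchy–Schwarz and subadditivity of $\sigma$,
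$$\mathbb E\,\sigma\{\mathcal G(M-\mathbb EM)\}\le C\eta\sqrt{1+\Delta}.$$
By (A.2), $\mathbb E\,v\{\mathcal G(M-\mathbb EM)\}\log^{3/2}N\le C\eta\log^2N/\sqrt T\le C\eta$. Now (F3) yields
$$\Delta\le C\sqrt{\log N/T}+C\eta\sqrt{1+\Delta}.$$
This implies first $\Delta\le C$, and then $\Delta\le C(\eta+\sqrt{\log N/T})$. ∎

**PROOF OF THEOREM 2.2.** Lemmas 2.1 and 2.2 and $\Gamma_0^{\circ2}\succeq C_0^{-2}I$ show that $\|\hat M_0^{-1}\|\le2C_0^2$ with high probability. Apply Theorem 2.1 and Lemma 2.2 to $\hat W-W=(\hat M_1-W\hat M_0)\hat M_0^{-1}$. ∎

**PROOF OF THEOREM 2.3.** Assumption 2.2 implies the network conditions of WX. In particular, the pure units make $\Pi'\Theta^2\Pi/\|\Theta\|_F^2$ well conditioned. We use two sets of facts from their (A.8), (A.10) and their proofs of Lemma 2.3 and Theorem 2.3. Neither involves the time series.

- The entries $\bar D_{ii}$ are uniformly of order $\|\Theta\|_F^2$. With random links, so are the $D_{ii}$ with high probability, and $\|W^S-\bar W^S\|=O_p(\sqrt{\log N/d})$.
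- The $K$ nonzero eigenvalues $\lambda_k$ of $\bar W^S$ are positive and of order one, as is $\lambda_1-\lambda_2$. Its eigenvector matrix $X$ has $X_{i1}\asymp N^{-1/2}$. The population ratio rows $R_i$ are bounded and lie in a uniformly nondegenerate simplex, whose vertices $v_k$ are the pure rows. At the population values, Steps 4 and 5 return $\Pi$ and are locally Lipschitz.

Since $WD^{1/2}\mathbf 1\le\rho D^{1/2}\mathbf 1$ entrywise, and likewise for $W'$, Assumption 2.1 holds with high probability. The dense design is handled with $\bar D$. By Theorem 2.2, $e=\|\hat W^S-\bar W^S\|$ has $e^2$ of the stated order. It remains to prove $\mathcal L\le Ce^2$ for small $e$.

By the Davis–Kahan theorem, after a sign choice, $\|\hat X-XO\|_F\le Ce$ for an orthogonal $O=\operatorname{diag}(1,Q)$. The eigenvalue equations then give $\|O\operatorname{diag}(\hat\lambda_k)O'-\operatorname{diag}(\lambda_k)\|\le Ce$. If $s_0\ge\max_i\|R_i\|$, then
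$$\|\hat R_i-R_iQ\|\le C\sqrt N\,\|\hat X_i-(XO)_i\|.$$
Indeed, the ratio is Lipschitz when $\hat X_{i1}\ge X_{i1}/2$. Otherwise the right side is bounded below and the left side is bounded above. Hence $N^{-1}\sum_i\|\hat R_i-R_iQ\|^2\le Ce^2$.

By Markov's inequality, all but $c_0N/4$ rows have error at most $Ce$. Choosing one accurate pure row per group shows that the minimum in Step 3 is $O(e)$. So each $\hat v_k$ is within $O(e)$ of an accurate row, and hence of the rotated population simplex. Also, each $v_kQ$ is within $O(e)$ of the estimated hull, because it is close to a positive fraction of the rows.

In barycentric coordinates for the rotated simplex, every $\hat v_l$ thus has all coordinates at least $-Ce$. For each $k$, some $\hat v_l$ has $k$th coordinate at least $1-Ce$. After relabeling, $\max_k\|\hat v_k-v_kQ\|\le Ce$. The Lipschitz property gives $\|\hat\pi_i-\pi_i\|\le C(e+\|\hat R_i-R_iQ\|)$, as required. ∎

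### A.2. The likelihood and the proof of Theorem 3.1

Consider a process started from $Y_1\sim\mathcal N(0,I)$, independently of $\Phi$, and run for $T+k$ periods, where $k=\lceil\log^2N\rceil$. Given a stable $\Phi$, its covariance at date $k+1$ is $\Gamma_0+\Phi^k(I-\Gamma_0)\Phi'^{\,k}$. By Lemma 2.1, its last $T$ periods are within $o(1)$ of the stationary panel in total variation, uniformly in $z$. It suffices to prove the lower bounds for this longer panel, and the upper bound for its last $T$ periods. Unless stated otherwise, $T$ now denotes its full length.

Let $y_i\in\mathbb R^T$ be the path of unit $i$. For $a\in\mathbb R^N$, put $H_a=N^{-1}\sum_ia_i(y_iy_i'-I)$, and write $H_J$ when $a$ is the indicator of a set $J$. Let $\mathcal S$ shift a matrix along its diagonals: $(\mathcal SH)_{st}=H_{s-1,t-1}$, with zero first row and column. Define
$$C_i=I+\mathcal S(gH_{\mathbf 1}+\lambda z_iH_z)=L_iL_i',\qquad\xi_i=L_i^{-1}y_i,\qquad\Xi_a=N^{-1}\sum_ia_i(\xi_i\xi_i'-I),$$
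where $L_i$ is the lower Cholesky factor. Let $\varphi_C$ be the $\mathcal N(0,C)$ density.

**LEMMA A.1.** *Let $z\in[-1,1]^N$ sum to zero. The panel has density $p_z=\prod_i\varphi_{C_i}(y_i)$, and the $\xi_i$ are i.i.d. $\mathcal N(0,I_T)$ under $\mathbb P_z$. Suppose also that $z$ is constant on each set $J$ of a partition into at most four sets, and that $T\le c_1N$ for a small constant $c_1$. Then $\max_J\|H_J\|\le C\sqrt{T/N}$ with high probability.*

*Proof.* Given $\Phi$, the density of the panel is a product over units, and its $i$th factor involves only row $i$ of $\Phi$. Integrating that row gives $\varphi_C(y_i)$, where
$$C=\operatorname{diag}(1,1-g,\dots,1-g)+\sum_jW_{ij}\,\mathcal S(y_jy_j')=C_i.$$
In particular, $C_i\succ0$. Row $t$ of $L_i$ depends only on $Y_1,\dots,Y_{t-1}$. So $Y\mapsto\xi$ is a triangular bijection with Jacobian $\prod_i\det L_i^{-1}$, and $\xi$ is standard Gaussian.

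With $z_J,L_J$ denoting the common values on $J$,
$$H_J=\frac{|J|}N\mathcal S(gH_{\mathbf 1}+\lambda z_JH_z)+L_J\Xi_JL_J'.\tag{A.7}$$
Since $T\to\infty$, the usual Wishart bound gives $\eta:=\sum_J\|\Xi_J\|\le C\sqrt{T/N}$ with high probability. Put $h=\|H_{\mathbf 1}\|+\|H_z\|$. Summing (A.7) with weights $1$ and $z_J$ gives $h\le gh+2\eta(1+h)$. Hence $h\le C\eta$, and (A.7) bounds each $H_J$. ∎

**PROOF OF THEOREM 3.1.** For $\eta\in\{-1,1\}^{N/4}$ and $s\in[0,1]$, let $z(s)=(\mathbf 1,-\mathbf 1,s\eta,-s\eta)\in\mathcal Z$. Note that $z(0)$ does not depend on $\eta$. Lengthening the panel only helps the estimator, so assume $T\ge\sqrt N$.

Suppose first that $T\le c_1N$. Put $\delta^2=c_2N/T^2$ for a small $c_2\le1/4$, and let $\ell(s)=\log p_{z(s)}(Y)$. The four blocks $J$ have sample second moment matrices $\hat C_J=I+4H_J$, and
$$\ell'(s)=\frac N8\sum_J\operatorname{tr}\{C_J^{-1}\dot C_JC_J^{-1}(\hat C_J-C_J)\}.$$
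Here $C_J=C_J(s)$ is quadratic in $s$. Under $\mathbb P_{z(\delta)}$, Lemma A.1 shows that $C_J-I$, $\dot C_J$, $\ddot C_J$ and $\hat C_J-I$ all have norm at most $C\sqrt{T/N}$ with high probability, uniformly in $s$. Their Frobenius norms are then at most $CT/\sqrt N$. For small $c_1$, it follows that $\sup_s|\ell''(s)|\le CT^2$.

Markov's inequality gives $\ell(2\delta)-\ell(\delta)\le\log N$ with probability at least $1-1/N$. Therefore, with high probability and uniformly in $\eta$,
$$\ell(\delta)-\ell(0)\le\log N+C\delta^2T^2\le N/64.\tag{A.8}$$

If $T>c_1N$, reveal $\Phi$, which is sufficient for $z$, and take $\delta^2=c_2/N$. Its independent entries have variances that change by factors $1+O(\delta)$. The log likelihood ratio has mean and variance at most $CN^2\delta^2$. So it is again at most $N/64$ with high probability.

If $\mathcal L(\hat\Pi,\Pi)\le\delta^2/32$, the signs of $\hat\pi_{i1}-\hat\pi_{i2}$ determine $\eta$ up to a global sign and at most $N/16$ errors. By Hoeffding's inequality, a given $\hat\Pi$ can do this for at most a fraction $2e^{-N/32}$ of the vectors $\eta$. Changing measure to $\mathbb P_{z(0)}$, the average probability of success is at most $o(1)+2e^{N/64-N/32}\to0$. ∎

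### A.3. Auxiliary results for Theorem 3.2

From now on, $T^2/(2N)\to\gamma$ and $z$ is a sign vector with zero sum. Put $\bar z=z/\sqrt N$. We regard symmetric $T\times T$ matrices as vectors in a Euclidean space of dimension $n=T(T+1)/2$, with the Frobenius inner product. On this space define
$$\mathcal F=(I-\lambda\mathcal S)^{-1},\qquad\mathcal A=I-(I-\lambda\mathcal S)'(I-\lambda\mathcal S),$$
so that $-3I\preceq\mathcal A\preceq I$.

The operator $\mathcal S$ is a direct sum of shifts of lengths $1,\dots,T$. For a polynomial in $\mathcal S,\mathcal S'$, the trace divided by $N$ therefore converges to $\gamma$ times the integral of its symbol, obtained by substituting $e^{i\omega},e^{-i\omega}$. By uniform approximation, the same holds for expressions that include $\mathcal F$ and for continuous functions of symmetric polynomials. We call these the *Szegő limits*. The symbols of $\mathcal A$ and $\mathcal F\mathcal F'$ are $w$ and $f$.

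Let $Z$ and $Z_0$ be the $N\times n$ matrices with rows $(y_iy_i'-I)/\sqrt{2N}$ and $r_i=(\xi_i\xi_i'-I)/\sqrt{2N}$. The $r_i$ are i.i.d. and centered, with covariance $I/N$. For deterministic $D$ and fixed $p$,
$$\mathbb E\|Dr_i\|^4\le C\|D\|_F^4/N^2,\qquad\|r_i'Dr_i-\operatorname{tr}D/N\|_{L^p}\le C_p\sqrt T\,\|D\|_F/N.\tag{A.9}$$
The first bound follows from (F4) and Minkowski's inequality. For the second, take $D$ symmetric. The gradient in $\xi_i$ has norm at most $C\|Dr_i\|\|\xi_i\|/\sqrt N$, so the Gaussian Poincaré inequality and (F4) apply.

Call $U\succeq0$ *feasible* if $U^{1/2}\mathcal AU^{1/2}\prec I$. If $0\preceq U_1\preceq U$ and $U$ is feasible, so is $U_1$, because $U_1^{1/2}$ equals $U^{1/2}$ times a contraction. For feasible $U$, let
$$R(U)=(I-\mathcal AU)^{-1}\mathcal A=\mathcal A+\mathcal AU^{1/2}(I-U^{1/2}\mathcal AU^{1/2})^{-1}U^{1/2}\mathcal A\succeq-3I.$$
Write $R=R(U)$. If $\ell>\max(0,r'Rr)$, then $U+rr'/\ell$ is feasible and
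$$R(U+rr'/\ell)=R+\frac{Rrr'R}{\ell-r'Rr}.\tag{A.10}$$
Feasibility follows by continuity, since $\det\{I-\mathcal A(U+srr')\}=\det(I-\mathcal AU)(1-sr'Rr)$ does not vanish for $s\in[0,1/\ell]$. Finally, put
$$\psi(\tau)=\tau+\gamma\int\frac{\tau w}{\tau-w}.$$

**LEMMA A.2.** *If $\tau>1$ and $\ell>\max\{0,\psi(\tau)\}$, then $Z_0\mathcal AZ_0'\prec\ell I$ with high probability. Also, $\|Z_0\|\le C$ with high probability.*

*Proof.* Choose $\epsilon>0$ with $\operatorname{tr}R(I/\tau)\le N(\ell-\tau-4\epsilon)$ for large $N$. We build feasible matrices $bI+\sum_{i\le k}r_ir_i'/\ell$, starting from $k=0$ and $b=1/\tau$. Stage $k$ has three moves.

1. Lower $b$ continuously, if necessary, until $\operatorname{tr}R^2\le N^{5/4}$. Since $\partial_b\operatorname{tr}R=\operatorname{tr}R^2$, a decrease of size $s$ lowers $\operatorname{tr}R$ by at least $N^{5/4}s$.
2. Lower $b$ by $\delta=1/\{N(\tau+\epsilon)\}$. This replaces $R$ by $R_k=R(I+\delta R)^{-1}$. For large $N$, we have $\operatorname{tr}R_k^2\le2N^{5/4}$, and the trace falls by at least $\delta(1-3\delta)\operatorname{tr}R_k^2\ge\operatorname{tr}R_k^2/\{N(\tau+2\epsilon)\}$.
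3. Add $r_kr_k'/\ell$.

The matrix $R_k$ depends only on earlier rows, so $M_k=\sum_{i\le k}(r_i'R_i^2r_i-\operatorname{tr}R_i^2/N)$ is a martingale. Stop if $b$ reaches zero, if $r_k'R_kr_k>\operatorname{tr}R_k/N+\epsilon$, or if $M_k>\epsilon N$. By (A.9), the second event has total probability $O(N^{1-p/8})=o(1)$ for $p>8$. By (A.9) and Doob's inequality, the third has probability $O(N^{-1/2})$.

Let $s$ be the total decrease made in moves of type 1. We claim that, before stopping and with $M$ the current value of the martingale,
$$\operatorname{tr}R\le\operatorname{tr}R(I/\tau)+\frac{M}{\tau+2\epsilon}-N^{5/4}s\le N(\ell-\tau-3\epsilon)-N^{5/4}s.$$
Indeed, if this holds at the start of stage $k$, then $\ell-r_k'R_kr_k\ge\tau+2\epsilon$. By (A.10), move 3 preserves feasibility and raises the trace by at most $r_k'R_k^2r_k/(\tau+2\epsilon)$. Combined with move 2, this continues the induction.

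Since $\operatorname{tr}R\ge-3n$, we get $s=O(N^{-1/4})$. Thus $b\ge1/\tau-1/(\tau+\epsilon)-o(1)>0$, and the first stopping event cannot occur. With high probability all $N$ stages are completed. Then $Z_0'Z_0/\ell$ is feasible, which is the first claim. The same argument with $I$ in place of $\mathcal A$, $\tau=2$ and a large constant $\ell$ gives the second. ∎

**LEMMA A.3.** *Under $\mathbb P_z$, in spectral norm,*
$$Z=WZ\mathcal S'+Z_0+o_p(1).\tag{A.11}$$
*The same holds if the first $\lceil\log^2N\rceil$ dates are deleted from every $y_i$ and $\xi_i$. In either case, with $u_0=Z_0'\bar z$, we have $Z'\bar z=\mathcal Fu_0+o_p(1)$.*

*Proof.* Let $\|E\|\le1/2$, and let $L(s)$ be the Cholesky factor of $I+sE$. Then $L^{-1}\dot L$ is the lower triangular part of $L^{-1}EL'^{-1}$ with its diagonal halved. By (F4),
$$\|L(1)-I\|\le C\|E\|\log T.\tag{A.12}$$
Lemma A.1 thus gives $\max_i\|L_i-I\|=o_p(1)$.

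Now $y_iy_i'-I=(C_i-I)+L_i(\xi_i\xi_i'-I)L_i'$. After division by $\sqrt{2N}$, the first term is row $i$ of $WZ\mathcal S'$. There are only two distinct matrices $L_i$. So the second term gives a matrix within $2\|Z_0\|\max_i\|L_i\otimes L_i-I\|=o_p(1)$ of $Z_0$.

Deleting initial dates commutes with $\mathcal S$ except in one row and column. The additional error in (A.11) has Frobenius norm at most $C(\|H_{\mathbf 1}\|+\|H_z\|)=o_p(1)$. Finally, $W\bar z=\lambda\bar z$ gives $(I-\lambda\mathcal S)Z'\bar z=u_0+o_p(1)$. ∎

Let $\mathcal I(q)=\frac12\sum_\pm(1\pm q)\log(1\pm q)=\sum_{k\ge1}q^{2k}/\{2k(2k-1)\}$.

**LEMMA A.4.** *For $0<q^2\le1/2$, there is a continuous even function $a(\omega)$ with $(1\pm q)a<1$ such that*
$$\mathcal J(q,a):=\int\Big[f-1-af-\tfrac12\log\{(1-a)^2-q^2a^2\}\Big]\le\kappa\,\mathcal I(q).$$

*Proof.* Put $\beta=f-1>-3/4$ and $a=x/(1+x)$. Since $\int\log f=0$, we have $\mathcal J=\int F$, where
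$$F(\beta,x)=\frac{1+\beta}{1+x}-1-\log\frac{1+\beta}{1+x}-\frac12\log(1-q^2x^2).$$

Where $\beta\ge0$, choose the unique $x\in[0,1/|q|)$ with $1+\beta=(1+x)(1+xq^2)/(1-x^2q^2)$. Then $\partial_xF=0$ and $\beta\ge x(1+q^2)$. Along this curve,
$$\frac{dF}{d\beta}=\frac{xq^2}{1+xq^2}\le\frac{\beta q^2}{1+q^2},\qquad\text{so}\qquad F\le\frac{\beta^2q^2}{2}\Big(1-\frac{q^2}2\Big).$$
Where $\beta<0$, choose $x=\beta$, so that $F=\sum_{k\ge1}(\beta q)^{2k}/(2k)$.

If $\lambda\le1/2$, negative values of $\beta$ satisfy $\beta^2\le25/81<1/3$. Comparing series gives $F\le\beta^2\mathcal I(q)$ everywhere, as required.

If $\lambda>1/2$, negative values satisfy $\beta^2\le9/16$, and hence $F\le\frac12\beta^2q^2(1+q^2/2)$ there. By (3.2), $\kappa\ge32/27>2\cdot9/16$. So at least half of $\int\beta^2$ comes from positive values of $\beta$, and $\int F\le\kappa q^2/2\le\kappa\mathcal I(q)$. ∎

### A.4. Proof of Theorem 3.2

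**PROOF OF PART 1.** Let $\mathbb P_0$ be the model with $z=0$. Denote its common Cholesky factor and its innovations by $L_0$ and $\xi_i^0$. These are functions of the data alone. Put $\Lambda_z=p_z/p_0$ and
$$\Xi_z^0=N^{-1}\sum_iz_i\xi_i^0\xi_i^{0\prime}=L_0^{-1}H_zL_0'^{-1}.$$
Let $V_z$ be the strictly upper triangular part of $\sqrt N\,\Xi_z^0$. For a trigonometric polynomial $a=a_0+2\sum_ka_k\cos k\omega$, put $\mathcal T_a=a_0I+\sum_ka_k(\mathcal S^k+\mathcal S'^k)$. Its eigenvalues lie between the minimum and maximum of $a$.

Fix $\delta\in(0,1/2)$ and $\epsilon>0$ with $5\epsilon<(1-\gamma\kappa)\mathcal I(\delta)$. Lemma A.4, uniform approximation and compactness give a finite family of such polynomials with the following property. Whenever $\delta^2\le q^2\le1/2$, some member satisfies
$$1-(1\pm q)a\ge c>0,\qquad\gamma\mathcal J(q,a)\le\gamma\kappa\mathcal I(q)+\epsilon.\tag{A.13}$$
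Let $\Omega_z$ be the event that, for every member $a$,
$$\|\Xi_z^0\|\le C\sqrt{T/N},\qquad\frac{\log\Lambda_z}N\le\frac\gamma2\int(f-1)+\epsilon,\qquad\frac{\langle V_z,\mathcal T_aV_z\rangle}N\ge\gamma\int af-\epsilon.\tag{A.14}$$

*Step 1: $\mathbb P_z(\Omega_z)\to1$.* By Lemma A.1, with high probability $H_{\mathbf 1}$ and $H_z$ have norm $O(\sqrt{T/N})$ and bounded Frobenius norm. This gives the first condition.

For symmetric matrices $E,H$ of this size,
$$\log\det(I+E)+\operatorname{tr}\{(I+E)^{-1}(I+H)\}=\operatorname{tr}(I+H)+\tfrac12\|E\|_F^2-\langle E,H\rangle+o(1).$$
Apply this to the two groups, with $H=H_{\mathbf 1}\pm H_z$. Use $E=\mathcal S(gH_{\mathbf 1}\pm\lambda H_z)$ for $p_z$, and $E=g\mathcal SH_{\mathbf 1}$ for $p_0$. The result is
$$\log\Lambda_z=\tfrac N4\langle H_z,\mathcal AH_z\rangle+o_p(N).$$

By Lemma A.3, $H_z/\sqrt2=Z'\bar z=\mathcal Fu_0+o_p(1)$. By (A.12), $\|\Xi_z^0-H_z\|_F=o_p(1)$. For bounded deterministic $D$,
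$$u_0'Du_0=N^{-1}\sum_{i,j}z_iz_jr_i'Dr_j=\operatorname{tr}D/N+o_p(1).$$
Here (A.9) handles the terms $i=j$, and the remaining sum has mean zero and variance $O(\|D\|_F^2/N^2)$. The Szegő limits and $wf=f-1$ now give the other two conditions. Omitting the main diagonal changes the traces by only $O(T)$.

*Step 2: a Gaussian comparison.* Let $z,\tilde z$ have overlap $q=z'\tilde z/N$ with $q^2\le1/2$. The sets $J_\pm=\{i:z_i=\pm\tilde z_i\}$ each have at least $N/7$ elements. The matrices $V_\pm=(V_z\pm V_{\tilde z})/\sqrt{2(1\pm q)}$ have entries
$$|J_\pm|^{-1/2}\sum_{i\in J_\pm}z_i\xi^0_{is}\xi^0_{it},\qquad s<t.$$

Work under $\mathbb P_0$, fix one sign, and drop it from the notation. Put $\Delta=|J|^{-1}\sum_{i\in J}\xi_i^0\xi_i^{0\prime}-I$, and let $\Delta_t$ be its leading block of order $t-1$. Given all innovations before date $t$, the vector $V_t$ of the first $t-1$ entries in column $t$ is $\mathcal N(0,I+\Delta_t)$. Thus
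$$\mathcal M=\prod_t\varphi_I(V_t)/\varphi_{I+\Delta_t}(V_t)$$
is a probability density relative to $\mathbb P_0$. The two signs involve disjoint sets of units. Under $\mathcal M_+\mathcal M_-\,d\mathbb P_0$, the entries of $V_+$ and $V_-$ above the diagonal are therefore independent standard Gaussians.

Outside an event of $\mathbb P_0$-probability $e^{-cN\log\log N}$,
$$\|\Delta\|_F\le\log N,\qquad I+\Delta\succeq I/\log N.\tag{A.15}$$
For the first bound, take a $1/2$-net of size $5^n$ of the Frobenius unit sphere. By Bernstein's inequality, each linear form exceeds $\frac12\log N$ with probability at most $e^{-cN\log N}$. For the second, take a net of mesh $\log^{-2}N$ of the unit sphere in $\mathbb R^T$, of size $e^{o(N)}$. At each net point, $x'(I+\Delta)x\le4/\log N$ has probability at most $(4e/\log N)^{|J|/2}$. The first bound controls the approximation error.

On $\Omega_z\cap\Omega_{\tilde z}$, (F4) gives $\|V\|\le C\sqrt T\log T$, and also $\|V\|_F\le CT$. Using (A.15) and $I-(I+\Delta_t)^{-1}\preceq\Delta_t$,
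$$-2\log\mathcal M\le-\sum_t\log\det(I+\Delta_t)+\operatorname{tr}(V'\Delta V)\le T^{3/2}\log^2N+\|\Delta\|_F\|V\|\|V\|_F=o(N).$$
So $\mathbb P_0(\Omega_z\cap\Omega_{\tilde z})$ is at most $e^{o(N)}$ times its probability under the new measure, plus $2e^{-cN\log\log N}$.

*Step 3: the second moment.* Suppose $\delta^2\le q^2\le1/2$, and take $a$ from (A.13). On $\Omega_z\cap\Omega_{\tilde z}$,
$$\tfrac12\sum_\pm(1\pm q)\langle V_\pm,\mathcal T_aV_\pm\rangle\ge N\Big(\gamma\int af-\epsilon\Big).$$
Under the new measure, the exponential of the left side has expectation $\prod_\pm\det\{I-(1\pm q)\mathcal T_a\}^{-1/2}$. Combine Markov's inequality, the Szegő limits and the bound on $\Lambda_z$ in (A.14). Uniformly in $q$,
$$\mathbb E_0[\Lambda_z\Lambda_{\tilde z};\,\Omega_z\cap\Omega_{\tilde z}]\le e^{N\{\gamma\mathcal J(q,a)+3\epsilon+o(1)\}}\le e^{N\{\gamma\kappa\mathcal I(q)+4\epsilon+o(1)\}}.$$

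The final bound also holds for $q^2>1/2$. In that case, bound one likelihood ratio by (A.14) and integrate the other. By (3.2),
$$\tfrac12\int(f-1)=\frac{\lambda^2}{2(1-\lambda^2)}\le\frac\kappa4\le\kappa\mathcal I(q).$$

Two independent prior draws have overlap $q$ with probability at most $(N+1)e^{-N\mathcal I(q)}$. Averaging over such draws,
$$\mathbb E_{z,\tilde z}\big\{1(|q|\ge\delta)\,\mathbb E_0[\Lambda_z\Lambda_{\tilde z};\,\Omega_z\cap\Omega_{\tilde z}]\big\}\le e^{-\epsilon N+o(N)}.\tag{A.16}$$

*Step 4: no estimator succeeds.* Now let $z$ be the truth and $\tilde z$ an independent draw from the posterior. With $\bar\Lambda=\mathbb E_z\Lambda_z$, the triple $(z,\tilde z,Y)$ has density $\Lambda_z\Lambda_{\tilde z}/\bar\Lambda$ relative to two priors and $\mathbb P_0$. The event $\bar\Lambda\le1/N$ has probability at most $1/N$. By Step 1 and (A.16),
$$\mathbb P(|q|\ge\delta)\le o(1)+Ne^{-\epsilon N+o(N)}\to0.$$
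Since $\delta$ is arbitrary, $\mathbb Eq^2\to0$. For any unit vector $\hat x(Y)$,
$$\mathbb E(\hat x'\bar z)^2\le\mathbb E\|\mathbb E(\bar z\bar z'\mid Y)\|_F\le(\mathbb Eq^2)^{1/2}\to0.\qquad∎$$

**PROOF OF PART 2.** Delete the initial dates as in Lemma A.3, so that $T$ is again the observed length. We have $\langle y_iy_i',\mathcal S(y_jy_j')\rangle=(S_1)_{ij}^2$ and $\langle\mathcal S(y_iy_i'),\mathcal S(y_jy_j')\rangle=(S_0)_{ij}^2$. Hence $\hat Q=P_1Z\mathcal AZ'P_1$.

Put $P_z=P_1-\bar z\bar z'$, so that $P_zW=0$. By Lemma A.3, $\|\hat Q-Q\|=o_p(1)$, where
$$Q=\tilde Z\mathcal A\tilde Z',\qquad\tilde Z=P_zZ_0+\bar z(\mathcal Fu_0)'.$$
By Lemma A.1, $Z_0$ is independent of $z$. We work on the event $\|Z_0\|\le C$ and fix a large constant $\ell$. The Schur complement formula gives
$$\{\bar z'(\ell I-Q)^{-1}\bar z\}^{-1}=\ell-u_0'\mathcal F'R_\perp\mathcal Fu_0,\qquad R_\perp=R(Z_0'P_zZ_0/\ell).\tag{A.17}$$

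*Step 1: traces.* Put $R=R(Z_0'Z_0/\ell)$, and define $R_{(i)}$ by omitting row $i$. Let $t(D)=\operatorname{tr}(DR)/N$ and $\hat\tau=\ell-t(I)$. These matrices are bounded, and $R-R_{(i)}$ has rank at most one. For bounded deterministic $D_1,D_2$, (A.9) and a union bound give
$$\max_i|r_i'D_1R_{(i)}D_2r_i-t(D_2D_1)|=o_p(1).\tag{A.18}$$

We have $R=\mathcal A+\mathcal A\sum_ir_ir_i'R/\ell$. By (A.10), $r_i'R/\ell=r_i'R_{(i)}/(\ell-r_i'R_{(i)}r_i)$. Therefore
$$t(D)=\operatorname{tr}(D\mathcal A)/N+t(D\mathcal A)/\hat\tau+o_p(1).$$
For large $\ell$, $\hat\tau\ge6\ge2\|\mathcal A\|$, and iteration gives $t(D)=\operatorname{tr}\{D\mathcal A(I-\mathcal A/\hat\tau)^{-1}\}/N+o_p(1)$.

Taking $D=I$ yields $\psi(\hat\tau)=\ell+o_p(1)$. Since $\psi'\to1$ at infinity, $\hat\tau$ converges to the large solution $\tau$ of $\psi(\tau)=\ell$. Taking $D=\mathcal F\mathcal F'$ yields
$$t(\mathcal F\mathcal F')\xrightarrow{p}\phi(\tau):=\gamma\int\frac{\tau wf}{\tau-w}.$$

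*Step 2: the quadratic form in (A.17).* For a vector $x$, let $\Psi(x,R)=[x,\mathcal Fx]'R\,[x,\mathcal Fx]$, a $2\times2$ matrix. Define $h(\Psi)=\Psi+\Psi e_1e_1'\Psi/(\ell-\Psi_{11})$ and $R_c=R(Z_0'P_1Z_0/\ell)$. By (A.10),
$$\Psi(r_i,R)=h\{\Psi(r_i,R_{(i)})\},\qquad\Psi(u_0,R_c)=h\{\Psi(u_0,R_\perp)\}.$$

Any bounded matrix $M$ independent of $z$ satisfies $\bar z'M\bar z=\operatorname{tr}M/N+o_p(1)$. For independent signs this is a variance calculation, and such signs can be given the law of $z$ by changing $O_p(\sqrt N)$ of them. Since $R_c-R$ is bounded and has rank at most one, we obtain
$$\Psi(u_0,R_c)=N^{-1}\sum_i\Psi(r_i,R)+o_p(1).$$
By (A.18), all the matrices $\Psi(r_i,R_{(i)})$ are within $o_p(1)$ of a common matrix. For large $\ell$, the inverse $h^{-1}(\Psi)=\Psi-\Psi e_1e_1'\Psi/(\ell+\Psi_{11})$ is Lipschitz on the relevant bounded set. So $\Psi(u_0,R_\perp)$ is within $o_p(1)$ of the same matrix, whose $(2,2)$ entry is $t(\mathcal F\mathcal F')$. Thus, for all large $\tau$,
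$$\bar z'\{\psi(\tau)I-Q\}^{-1}\bar z\xrightarrow{p}\frac1{\psi(\tau)-\phi(\tau)}.\tag{A.19}$$

*Step 3: the outlier.* Since $f-1=wf$,
$$\psi(\tau)-\phi(\tau)=\tau\Big\{1-\gamma\int\frac{w^2f}{\tau-w}\Big\},\qquad\psi'(\tau)=1-\gamma\int\frac{w^2}{(\tau-w)^2}.$$
The expression in braces increases strictly from $1-\gamma\kappa<0$ at $\tau=1$ to one at infinity. It therefore has a single, simple zero $\tau_*>1$. Because $1/(\tau_*-w)<f$, we have $\psi'(\tau_*)>0$. Also $\psi(\tau_*)=\phi(\tau_*)\ge\gamma\int wf>0$. Choose $\tau_1\in(1,\tau_*)$ at which $\psi$ and $\psi'$ are positive. As $\psi'$ is increasing, it is positive on $[\tau_1,\infty)$.

The spectral measure of $Q$ at $\bar z$ has bounded support. By (A.19), it converges weakly in probability to a measure $\nu$ whose Stieltjes transform is $1/\{(\psi-\phi)\circ\psi^{-1}\}$ at large real arguments. This function extends meromorphically to a complex neighborhood of $(\psi(\tau_1),\infty)$. It is real on that half-line and has its only pole there at $\psi(\tau_*)$. By Stieltjes inversion, the restriction of $\nu$ to the half-line is a single atom at $\psi(\tau_*)$. Its mass is the residue $\psi'(\tau_*)/(\psi-\phi)'(\tau_*)$, which is the right side of (3.3).

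The compression of $Q$ to $\bar z^\perp$ is $P_zZ_0\mathcal AZ_0'P_z$. By interlacing and Lemma A.2, the second largest eigenvalue of $Q$ is at most $\psi(\tau_1)+o_p(1)$. The atom is therefore carried by the leading eigenvector alone, and its eigenvalue is separated from the others. Since $\|\hat Q-Q\|=o_p(1)$, the leading eigenvector of $\hat Q$ has the same limiting squared inner product with $\bar z$. ∎
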